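# SHARP CONSTANT-STEPLENGTH THRESHOLDS FOR THE HYBRID CD–DY CONJUGATE GRADIENT METHOD WITH SMALL SWITCHING PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDY method of Liu and Du has two parameters $0<\mu\le\sigma<1$ and gives sufficient descent without any line search. We ask when it also converges without one, that is, with a constant steplength $\alpha$. Each parameter determines one exact threshold. If $\sigma\le0.3$, the gradients tend to zero for all starting points and all functions that are bounded below with $L$-Lipschitz gradient if and only if $\alpha L\le1-\sigma$. For every larger steplength, there is a smooth function of two variables with an open set of starting points leading to cycles. If $\mu\le0.1$, the method converges from every starting point on a convex quadratic that has a minimizer and largest eigenvalue $L$ if and only if $\alpha L<2/(1-\mu)$. The same bound gives local linear convergence at nondegenerate minimizers when the Hessian is Lipschitz continuous. Both ranges contain the values $\sigma=0.1$, $\mu=10^{-6}$ used by Liu and Du.

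*Key words and phrases.* Unconstrained optimization, conjugate gradient method, constant steplength, descent property, global convergence.

## 1. Introduction

This paper is concerned with a hybrid conjugate gradient method from which the line search has been removed. For a smooth $f:\mathbb R^n\to\mathbb R$, write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method for minimizing $f$ has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$
The CD method [8] and the DY method [5] use, respectively,
$$\beta^{CD}_{k+1}=-\frac{\|g_{k+1}\|^2}{d_k^Tg_k},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$
Dai [2] combined them by taking the larger of the denominators $-d_k^Tg_k$ and $d_k^Ty_k$. Liu and Du [11] added two safeguards and obtained the CDY method:
$$\beta_{k+1}=\begin{cases}0,& d_k^Tg_{k+1}\le\sigma d_k^Tg_k,\\ \beta_{k+1}^{CD},&\sigma d_k^Tg_k<d_k^Tg_{k+1}\le0,\\ \beta_{k+1}^{DY},&0<d_k^Tg_{k+1}<\mu d_k^Ty_k,\\ \mu\|g_{k+1}\|^2/d_k^Tg_{k+1},&d_k^Tg_{k+1}\ge\mu d_k^Ty_k,\end{cases} \tag{1.2}$$
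where $0<\mu\le\sigma<1$. They proved sufficient descent for arbitrary steplengths, but convergence only under the Wolfe conditions. Those conditions exclude the first case of (1.2) altogether. It is therefore natural to ask what the safeguards achieve when $\alpha_k\equiv\alpha$.

Conjugate gradient methods without line search have been studied before. Sun and Zhang [13] computed $\alpha_k$ from a formula that shortens the step when $d_k$ is long. The closest work is that of Dai [3], who proved convergence of the Polak–Ribière–Polyak method and of the method of shortest residuals for small constant steplengths. Dai and Yuan [4] showed that the CD method can fail under the strong Wolfe conditions, where the steplengths may vary. The worst-case rates of Das Gupta, Freund, Sun and Taylor [7] assume exact line searches. We know of no earlier determination of the exact range of constant steplengths for a hybrid method.

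Our aim is to find this range for (1.2). The results are the following.

* Let $\sigma\le0.3$. On functions that are bounded below with $L$-Lipschitz gradient, convergence is guaranteed exactly when $\alpha L\le1-\sigma$ (Theorems 3 and 11). In this range the method coincides with the gradient method. So the guarantee is lost as soon as a nonzero $\beta_k$ becomes possible.
* Let $\mu\le0.1$. On convex quadratics that have a minimizer, the exact range is $\alpha L<2/(1-\mu)$ (Theorem 5). This exceeds the range $\alpha L<2$ of the gradient method. The same bound gives local convergence at nondegenerate minimizers of functions with Lipschitz Hessian (Theorem 6).

For the remaining parameters we obtain only bounds. If $\sigma>0.3$, the first threshold lies between $\max\{1-\sigma,1/6\}$ and $0.7$, so the formula $1-\sigma$ does require a restriction on $\sigma$. If $\mu>0.1$, the second lies between $2$ and $2/(1-\mu)$. We do not determine the threshold for nonquadratic convex functions.

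## 2. The descent property

Throughout, $\alpha_k\equiv\alpha>0$. The method stops if $g_k=0$, so in convergence proofs we assume that this never happens. For general functions we use the following hypothesis.

**Assumption (H).** The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

Replacing $f$ by $\alpha f$ does not change (1.2). In all proofs we therefore take $\alpha=1$ and write $\gamma=\alpha L$ for the Lipschitz constant. Put $t^+=\max\{t,0\}$ and
$$G_k=\|g_k\|^2,\qquad h_k=-g_k^Td_k,\qquad r_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\qquad m=\frac{\mu}{1-\mu}.$$
Then $d_k^Ty_k=(1-r_k)h_k$ and $1+m=1/(1-\mu)$. Define
$$b(r)=\begin{cases}0,&r\ge\sigma,\\1,&0\le r<\sigma,\\1/(1-r),&-m<r<0,\\ \mu/|r|,&r\le-m.\end{cases}$$

**Lemma 1.** *The CDY method satisfies*
$$\beta_{k+1}=b(r_k)\frac{G_{k+1}}{h_k},\qquad h_{k+1}=\bigl(1+r_kb(r_k)\bigr)G_{k+1}. \tag{2.1}$$
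*Consequently $(1-\mu)G_k\le h_k\le2G_k$, and*
$$\beta_{k+1}\ge0,\qquad \beta_{k+1}d_k^Ty_k\le G_{k+1}. \tag{2.2}$$

*Proof.* If $h_k>0$, the four cases of (1.2) are the four cases of $b$, and (2.1) follows from (1.1). In every case $0\le b(r)\le1$, $1-\mu\le1+rb(r)\le2$ and $(1-r)b(r)\le1$. Since $h_1=G_1$, induction completes the proof. □

The lower bound on $h_k$ is due to Liu and Du. Their Lemma 1 states it with the constant $1$, but their proof gives $1-\mu$, which is attained in the fourth case.

On quadratics a constant steplength yields a stronger descent property. It needs only (2.2), a condition of the kind studied under Wolfe searches in [6]. Set
$$v_k=d_k+g_k,\qquad P_k=-g_{k+1}^Tv_k,\qquad \Delta_k=(1+r_k)h_k=-(g_k+g_{k+1})^Td_k.$$

**Lemma 2.** *Let $f$ be a convex quadratic. Any iteration* (1.1) *with a constant steplength $\alpha$ and with* (2.2) *satisfies $P_k\ge0$ and*
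$$f(x_k+\alpha d_k)\le f(x_k-\alpha g_k)\qquad\text{for all }k.$$

*Proof.* Let $A$ be the Hessian, so that $y_k=Ad_k$, and write $\beta=\beta_{k+1}$. By the symmetry of $A$,
$$g_{k+2}^Td_k=g_{k+1}^Td_k+d_{k+1}^Ty_k=g_{k+1}^T(d_k+g_k)-G_{k+1}+\beta d_k^Ty_k.$$
Since $v_{k+1}=\beta d_k$, it follows that
$$P_{k+1}=\beta\bigl(P_k+G_{k+1}-\beta d_k^Ty_k\bigr). \tag{2.3}$$
As $P_1=0$, (2.2) gives $P_k\ge0$ for all $k$. Substituting $d_k=v_k-g_k$ and $g_{k+1}=g_k+Ad_k$, we find
$$\Delta_k=2G_k-g_k^TAg_k+2P_k+v_k^TAv_k. \tag{2.4}$$
The left side equals $2(f(x_k)-f(x_{k+1}))$. The first two terms on the right add up to $2(f(x_k)-f(x_k-g_k))$, and the other two are nonnegative. □

## 3. Global convergence

We begin with general functions.

**Theorem 3.** *Suppose that Assumption* (H) *holds and $\alpha L\le\max\{1-\sigma,1/6\}$. Then the CDY method satisfies $\sum_k\|g_k\|^2<\infty$. If $\alpha L\le1-\sigma$, then $d_k=-g_k$ for every $k$.*

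*Proof.* Let $\gamma\le1-\sigma$. If $d_k=-g_k$, then $r_k=1+g_k^Ty_k/G_k\ge1-\gamma\ge\sigma$, so $d_{k+1}=-g_{k+1}$. Each step thus reduces $f$ by at least $G_k/2$.

Now let $\gamma\le1/6$. Write $\|a\wedge a'\|$ for the area of the parallelogram spanned by $a$ and $a'$, and put $\tau_k=\|g_k\wedge d_k\|/h_k$. We show by induction that $\tau_k\le1$, starting from $\tau_1=0$. If $\tau_k\le1$, then
$$\gamma\|d_k\|^2/h_k=\gamma(1+\tau_k^2)h_k/G_k\le2/3. \tag{3.1}$$
Hence $\omega=1-r_k$ and $\omega'=\|y_k\wedge d_k\|/h_k$ satisfy $\omega^2+\omega'^2\le4/9$. In particular $r_k>0$ and $\omega+\omega'<1$. If $r_k\ge\sigma$, then $\tau_{k+1}=0$. Otherwise (2.1) gives
$$\tau_{k+1}=\frac{\|g_{k+1}\wedge d_k\|}{(1+r_k)h_k}\le\frac{1+\omega'}{2-\omega}\le1.$$
By (3.1), each step reduces $f$ by at least $h_k-\gamma\|d_k\|^2/2\ge2h_k/3$. In both cases, summation proves the claim. □

For quadratics, Lemma 2 settles the range $\gamma<2$. When $\gamma>2$, the function value can increase. At the critical value $\gamma=2(1+m)$, the iteration along a top eigenvector has $r_k=-1$ and $P_k=mh_k$ for $k\ge2$. We shall show that every increase is paid for by earlier decreases, by following the deficit $(mh_k-P_k)^+$. The next lemma contains the required estimates.

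**Lemma 4.** *Let $\mu\le0.1$, $r\in\mathbb R$, $\delta\ge0$ and $z\ge(1-\mu)(\delta-r)^2$. Put $b=b(r)$, $a=\mu(3-4\mu)$ and*
$$T=m(1+r)^++a(m-\delta)^+.$$
*Then*
$$b\delta+\bigl(1-b(1-r)\bigr)bz\ge m(1+br)-T, \tag{3.2}$$
$$b^2(1-r)z\ge2\mu(m-T). \tag{3.3}$$

*Proof.* Note that $a\ge2\mu\ge m$. We distinguish three cases.

(i) Let $r\ge0$. Both left sides are nonnegative. Both right sides are nonpositive, since $T\ge m(1+r)$.

In the other cases write $r=-\rho<0$. Replacing $\delta$ by $\min\{\delta,m\}$ preserves the hypothesis and $T$, and does not increase the left sides. So we may assume $\delta\le m$. Put $\nu=m-\delta$ and $u=(1-\rho)^+$, so that $T=mu+a\nu$.

(ii) Let $0<\rho<m$. Then $b=1+br=1/(1+\rho)$, and (3.2) reads $b\nu\le T$. This holds because
$$\nu=(1-a)\nu+a\nu\le(1-m)m+a\nu\le T.$$
Moreover, $m-T=\rho\delta+(\rho-a)\nu\le\rho\delta$. The left side of (3.3) is $z/(1+\rho)\ge4(1-\mu)^2\rho\delta$, so (3.3) holds too.

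(iii) Let $\rho\ge m$. Then $b=\mu/\rho$ and $m(1+br)=\mu$. We shall use
$$(1-\mu)(1+\delta)^2=(1-\mu)(1+m-\nu)^2\ge1+m-2\nu. \tag{3.4}$$
The left side of (3.2) is at least $\mu\psi(\rho)$, where
$$\psi(\rho)=\delta/\rho+(1-\mu)^2(\rho-m)(1+\delta/\rho)^2.$$
For $\rho\le1$, replacing $\delta/\rho$ by $\delta$ and using $(1-\mu)(1+\delta)\le1$ gives $\psi(\rho)\ge\psi(1)-u$. For $\rho\ge1$ the same bound holds, because $\psi'(\rho)\ge-\delta+(1-\mu)^2(1-\delta^2)>0$. By (3.4),
$$\psi(1)\ge m-\nu+(1-2\mu)(1+m-2\nu)=1-(3-4\mu)\nu.$$
Thus $\mu\psi(\rho)\ge\mu-a\nu-\mu u\ge\mu-T$, which is (3.2).

Next, $(1+\rho)(1+\delta/\rho)^2\ge(2-u)(1+\delta)^2$. This is clear for $\rho\le1$. For $\rho\ge1$ the left side has derivative at least $1-2\delta-3\delta^2>0$. Using (3.4) again, we obtain
$$b^2(1-r)z\ge\mu^2(2-u)(1+m-2\nu)\ge2\mu m-\mu mu-4\mu^2\nu\ge2\mu(m-T).\qquad\square$$

**Theorem 5.** *Let $f$ be a convex quadratic with minimum value $f_*$. Let $L$ and $\lambda_+$ be the largest and the smallest positive eigenvalue of its Hessian. The CDY method has the following properties for every $\sigma\in[\mu,1)$.*

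(a) *If $\alpha L<2$, it converges R-linearly to a minimizer from every starting point.*

(b) *If $\mu\le0.1$, the same holds whenever $\eta=2/(1-\mu)-\alpha L>0$, and*
$$f(x_{k+1})-f_*\le4\Bigl(1+\frac{\eta\alpha\lambda_+}{800}\Bigr)^{1-k}\bigl(f(x_1)-f_*\bigr).$$

(c) *If $\alpha L\ge2/(1-\mu)$, there is a starting point for which $\|g_k\|\ge\|g_1\|>0$ for all $k$.*

*Proof.* Put $E_k=2(f(x_k)-f_*)$. Then $E_k-E_{k+1}=\Delta_k$ and $\lambda_+E_k\le G_k\le\gamma E_k$. All directions lie in the range of the Hessian, so geometric decay of $E_k$ implies R-linear convergence of $x_k$. By (2.4),
$$\Delta_k\ge(2-\gamma)G_k, \tag{3.5}$$
which proves (a).

For (c), let $g_1$ be an eigenvector for the eigenvalue $\gamma$. All gradients and directions are then parallel. Hence $g_{k+1}=r_kg_k$, with $r_k=1-\gamma h_k/G_k\le-1$ by Lemma 1.

To prove (b), fix $k$ and put
$$r=r_k,\qquad \delta=P_k/h_k,\qquad z=G_{k+1}/h_k,\qquad w=G_k/h_k\in[1/2,1+m].$$
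Since $g_k^Tg_{k+1}=(r-\delta)h_k$, the Cauchy–Schwarz inequality gives $z\ge(1-\mu)(\delta-r)^2$. So Lemma 4 applies. Denote the resulting $T$ by $T_k$.

The inequality $\|y_k\|^2\le\gamma d_k^Ty_k$ gives $z+w-2(r-\delta)\le2(1+m)(1-r)$. Also $1-r\le2+2mw$ by (3.5). As $m\le1/9$, we obtain
$$z\le2+4m-(1-4m^2)w\le\tfrac32+4m+2m^2<1.97. \tag{3.6}$$

Define $S_1=mG_1$ and $S_{k+1}=T_kG_{k+1}$. By (2.1) and (2.3), the left side of (3.2) is $P_{k+1}/G_{k+1}$. The left side of (3.3) is $v_{k+1}^TAv_{k+1}/G_{k+1}$. Insert both bounds in (2.4), using $m(1+br)\ge\mu$ and $\mu+\mu m=m$. For all $k\ge2$, and directly for $k=1$, this gives
$$(mh_k-P_k)^+\le S_k,\qquad \Delta_k+2.2S_k\ge\eta G_k. \tag{3.7}$$
By (3.6), (3.7) and $a\le0.26$,
$$S_{k+1}=z\bigl(m\Delta_k^++a(mh_k-P_k)^+\bigr)\le0.219\Delta_k^++0.513S_k. \tag{3.8}$$

Now consider
$$V_k=E_{k+1}+0.995\Delta_k^++2.33S_k.$$
From (3.8) we have $4.53S_{k+1}\le0.995\Delta_k^++2.33S_k$. From (3.7) we have $\Delta_{k+1}^+\le\Delta_{k+1}+2.2S_{k+1}$. Therefore
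$$V_k-V_{k+1}\ge\Delta_{k+1}+2.2S_{k+1}-0.995\Delta_{k+1}^+\ge\frac{\eta G_{k+1}}{200}. \tag{3.9}$$

Finally, $r_k\le1$ gives $T_k\le(2+a)m<0.26$. So $S_k\le0.26\gamma E_k$ and $V_k\le E_k+4.53S_k\le4E_k$. Thus $G_{k+1}\ge\lambda_+V_{k+1}/4$, and (3.9) yields $(1+\eta\lambda_+/800)V_{k+1}\le V_k$. Since $E_{k+1}\le V_k$ and $V_1\le4E_1$, the proof is complete. □

## 4. Local convergence

The preceding proof tolerates small changes of the Hessian.

**Theorem 6.** *Let $\mu\le0.1$. Suppose that $\nabla f(x_*)=0$, that $\nabla^2f$ is Lipschitz continuous near $x_*$, and that all eigenvalues of $\alpha\nabla^2f(x_*)$ lie in $(0,2/(1-\mu))$. Then the CDY method converges R-linearly to $x_*$ from every sufficiently close starting point.*

*Proof.* Choose a ball $B$ about $x_*$ on which the Hessian is Lipschitz and has spectrum in $[\lambda_+,\gamma]$, with $\lambda_+>0$ and $\eta=2(1+m)-\gamma>0$. On $B$, the quantities $E_k=2(f(x_k)-f(x_*))$, $G_k$ and $\|x_k-x_*\|^2$ are comparable.

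While the iterates stay in $B$, we have $y_k=A_kd_k$, where $A_k$ is the mean Hessian on $[x_k,x_{k+1}]$. Identity (2.4) holds with $A_k$ in place of $A$. The right side of (2.3) acquires the term $-v_{k+1}^T(A_{k+1}-A_k)d_{k+1}$. Also $E_k-E_{k+1}=\Delta_k+O(\|d_k\|^3)$.

Let $\varepsilon>0$ be small. The constants below do not depend on $k$, $\varepsilon$ or $x_1$. Put $\delta_k=P_k/h_k$ and define $V_k$ as before, except that $T_k$ is computed from $\delta_k^+$ and $S_{k+1}=(T_k+C_0\varepsilon)G_{k+1}$. For suitable constants $C_0$ and $\theta<1$, and for $\|g_1\|$ small in terms of $\varepsilon$, we prove by induction that
$$x_j,x_{j+1}\in B,\qquad\delta_j\ge-\varepsilon,\qquad(mh_j-P_j)^+\le S_j,\qquad V_j\le\theta^{j-1}V_1. \tag{4.1}$$
This is clear for $j=1$, and $V_1\le CG_1$. Assume (4.1) for $j\le k$.

By (2.4), $0\le1-r_j\le2+2mG_j/h_j+2\varepsilon\le3$ for $j\le k$. Hence $\lambda_+\|d_j\|^2\le3h_j$. The bound $G_{j+1}/h_j<1.97$ of (3.6) also persists for small $\varepsilon$. Together with (2.1) and $E_{j+1}\le V_j$, this gives
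$$\|d_j\|\le C\|g_j\|,\qquad\|g_j\|\le C\theta^{(j-2)/2}\|g_1\|\qquad(j\le k+1).$$
So $x_{k+2}\in B$, and $\|A_{j+1}-A_j\|\le C\|g_j\|$ for $j\le k$.

By (2.2), $\beta_{j+1}h_j\le h_{j+1}$. The modified (2.3) therefore yields $\delta_{j+1}\ge\min\{\delta_j,0\}-C\|g_j\|$. Summing the geometric series gives $\delta_{k+1}\ge-\varepsilon$.

Lemma 4 applies to $r_k$, $\delta_k^+$ and $G_{k+1}/h_k+C\varepsilon$. Since $0\le b\le1$ and $|r_k|\le2$, inequalities (3.2) and (3.3) hold for the true values up to $C\varepsilon$. The errors caused by $A_{k+1}-A_k$ are at most $C\varepsilon G_{k+1}$. So (3.7) holds at index $k+1$ if $C_0$ is large enough.

Now (3.8) and (3.9) hold up to $C\varepsilon G_{k+1}$. For small $\varepsilon$ we get $V_k-V_{k+1}\ge\eta G_{k+1}/400$. Moreover $V_{k+1}\le C_1G_{k+1}$, with $C_1$ independent of $\theta$. The choice $\theta=(1+\eta/(400C_1))^{-1}$ closes the induction. □

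## 5. Nonconvergence

We now show that the bound $1-\sigma$ cannot be raised when $\sigma\le0.3$. The iterates will start on a line, pass slowly through a family of spirals, and end on a regular polygon. The spirals with $r=0$ below are the constant-angle Fletcher–Reeves trajectories observed by Powell [12]. Polygonal cycles and interpolation were used for the heavy-ball method in [9]. The difficulty here is to reach a cycle from $d_1=-g_1$ with a Lipschitz constant arbitrarily close to $1-\sigma$.

A *jet* is a triple $J=(x,g,\varphi)$, prescribing the gradient $g$ and the value $\varphi$ at the point $x$. Set
$$W_\gamma(J,J')=\frac\gamma4\|x'-x\|^2-\frac{\|g'-g\|^2}{4\gamma}-\Bigl|\varphi'-\varphi-\tfrac12(g+g')^T(x'-x)\Bigr|.$$
The following criterion is due to Wells [14] and Le Gruyer [10]. The formula is from [1].

**Lemma 7.** *A family of jets is realized by a function with $\gamma$-Lipschitz gradient if and only if $W_\gamma\ge0$ for every pair. In that case one such function is*
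$$\operatorname{conv}\bigl(U+\tfrac\gamma2\|\cdot\|^2\bigr)-\tfrac\gamma2\|\cdot\|^2,\qquad U(\xi)=\inf_{(x,g,\varphi)}\bigl\{\varphi+g^T(\xi-x)+\tfrac\gamma2\|\xi-x\|^2\bigr\},$$
*where* conv *denotes the convex envelope. In particular, this function is bounded below by $\inf\{\varphi-\|g\|^2/(2\gamma)\}$.*

We shall use two immediate consequences of the definition. First,
$$W_\gamma\ge W_\ell+\tfrac14(\gamma-\ell)\|x'-x\|^2\qquad(0<\ell<\gamma). \tag{5.1}$$
Second, if $\gamma>0.7$ and $D=\|x'-x\|>0$, then
$$\|g\|,\|g'\|\le D/20\ \text{ and }\ |\varphi'-\varphi|\le D^2/20\quad\Longrightarrow\quad W_\gamma>0. \tag{5.2}$$

Identify $\mathbb R^2$ with $\mathbb C$, so that $g^Td=\operatorname{Re}(\bar gd)$. For $c\in\mathbb C$, the map $(x,g,\varphi)\mapsto(cx,cg,|c|^2\varphi)$ multiplies $W_\gamma$ by $|c|^2$.

**Lemma 8.** *Let $p_k=(r_{k-1},\tau_k)\in[0,\sigma)\times[0,\infty)$, with $p_1=(0,0)$ and $p_k\ne(0,0)$ for $k\ge2$. Define $g_1=1$ and*
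$$d_k=-(1+r_{k-1})(1+i\tau_k)g_k,\qquad g_{k+1}=\frac{r_k-i(1+r_k)\tau_{k+1}}{1-i\tau_k}\,g_k. \tag{5.3}$$
*Then the $d_k$ are the CDY directions for the gradients $g_k$.*

*Proof.* We have $d_1=-g_1$, $h_k=(1+r_{k-1})G_k$ and
$$\bar g_{k+1}d_k/h_k=-r_k-i(1+r_k)\tau_{k+1}.$$
Taking real parts shows that $r_k$ has the meaning given in Section 2. Hence $\beta_{k+1}=G_{k+1}/h_k$. Multiplying the displayed identity by $g_{k+1}$ gives $-g_{k+1}+\beta_{k+1}d_k=d_{k+1}$. □

While $p_k$ equals a constant $p=(r,\tau)$, we have $g_{k+1}=\zeta g_k$ and $y_k=\lambda d_k$, where
$$\zeta=r+\frac{\tau^2-i\tau}{1+\tau^2},\qquad|\zeta|^2=\frac{r^2+(1+r)^2\tau^2}{1+\tau^2},\qquad\lambda=\frac{1-r+ir\tau}{(1+r)(1+\tau^2)}. \tag{5.4}$$
With this spiral we associate the jets
$$J(p,w)=\bigl(w/\lambda,\ w,\ \tfrac12|w|^2\operatorname{Re}(1/\lambda)\bigr).$$

From now on let $\gamma>\max\{1-\sigma,0.7\}$. Choose $s$ with $0<s<\min\{\sigma,0.3\}$ and $\ell:=1-s<\gamma$. For $\Theta\ge1$, let $\mathcal P$ be the path from $(s,0)$ to $(0,\Theta)$ formed by the two arcs
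$$r=s-\ell\tau^2\quad(0\le\tau\le\sqrt{s/\ell}),\qquad\qquad r=0\quad(\sqrt{s/\ell}\le\tau\le\Theta).$$

**Lemma 9.** *For every $p\in\mathcal P$ we have $|\zeta|<1$, and $W_\ell(J(p,1),J(p,w))\ge0$ for all $w\in\{0,\zeta,\zeta^2,\dots\}$.*

*Proof.* Direct substitution gives
$$4\ell|\lambda|^2W_\ell=(\ell^2-|\lambda|^2)|1-w|^2-4\ell\,|\operatorname{Im}\lambda|\,|\operatorname{Im}w|. \tag{5.5}$$
On the second arc, $|\zeta|<1$ and $\lambda\in(0,\ell]$, so the claim holds.

On the first arc put $t=\tau^2$. Then $1+t=(1-r)/\ell$ and $t\le(3-10r)/7$. In particular $(1+r)t\le1-r$, so (5.4) gives
$$|\zeta|^2\le\operatorname{Re}\zeta=2-(1-r)-\frac{\ell}{1-r}\le2-2\sqrt\ell<\frac9{25}.$$
Thus $\zeta=qe^{-i\vartheta}$ with $0<q<3/5$, $0\le\vartheta<\pi/2$ and $\cos\vartheta\ge q$.

We claim that, for all $j\ge1$,
$$\frac{|\operatorname{Im}\zeta^j|}{|1-\zeta^j|^2}\le\frac{|\operatorname{Im}\zeta|}{|1-\zeta|^2}=\frac{\tau}{(1-r)^2+r^2t}\le\frac{\tau}{(1-r)^2}. \tag{5.6}$$
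Only the first inequality needs proof, and we may assume $\sin j\vartheta\ne0$. With $q=e^{-\chi}$,
$$\frac{|1-\zeta^j|^2}{2|\operatorname{Im}\zeta^j|}=\frac{\cosh j\chi-1}{|\sin j\vartheta|}+\Bigl|\tan\frac{j\vartheta}2\Bigr|\ge\frac{j(\cosh\chi-1)}{\sin\vartheta}+\Bigl|\tan\frac{j\vartheta}2\Bigr|.$$
For $j=1$ both sides equal $(\cosh\chi-\cos\vartheta)/\sin\vartheta$. For $j\le3$ the last term is at least $\tan(\vartheta/2)$, because $\vartheta\le j\vartheta\le2\pi-\vartheta$. For $j\ge4$ the first term alone suffices, because
$$3(\cosh\chi-1)=\frac{3(1-q)^2}{2q}\ge1-q\ge1-\cos\vartheta.$$
This proves (5.6).

On this arc $\lambda=\ell(1-r+ir\tau)/(1-r^2)$. By (5.5) and (5.6), it is enough to check that
$$(1-r)^3(2+r)\ge t(4+5r-r^2).$$
This follows from $t\le(3-10r)/7$, since
$$7(1-r)^3(2+r)-(3-10r)(4+5r-r^2)=2-10r+74r^2-3r^3-7r^4\ge2-10r+64r^2>0.\qquad\square$$

**Lemma 10.** *There are points $p_k\in\mathcal P$ $(k\ge2)$, with $p_2=(s,0)$ and $p_k=(0,\Theta)$ for all large $k$, that have the following property. Define $g_k$ and $d_k$ by* (5.3)*, and put*
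$$x_k=-\sum_{j\ge k}d_j,\qquad\varphi_k=\tfrac12g_k^Tx_k\quad(k\ge2),\qquad\varphi_1=\varphi_2+\tfrac12(1+s).$$
*Then the jets $J_k=(x_k,g_k,\varphi_k)$ and $J_\infty=(0,0,0)$ satisfy $W_\gamma(J_k,J_l)>0$ for $1\le k<l\le\infty$.*

*Proof.* Traverse $\mathcal P$ in steps of length at most $\varepsilon$, and then stay at its endpoint. By compactness of $\mathcal P$, there are constants $q_0<1$ and $C$ such that $|g_{k+1}|\le q_0|g_k|$ and $|x_k|\le C|g_k|$ for all $k$ and all small $\varepsilon$.

Suppose that the conclusion fails along a sequence $\varepsilon\to0$, for pairs $k<l$ depending on $\varepsilon$. Pass to a subsequence along which $l-k$ has a limit in $\mathbb N\cup\{\infty\}$, and either $k\ge2$ throughout or $k=1$ throughout.

In the first case we may also assume $p_k\to p\in\mathcal P$. For fixed $j$ we have $g_{k+j}/g_k\to\zeta^j$. Dominated convergence then gives $x_{k+j}/g_k\to\zeta^j/\lambda$. After scaling by $1/g_k$, the two jets converge to $J(p,1)$ and $J(p,w)$, with $w$ as in Lemma 9. By that lemma and (5.1), $W_\gamma$ is positive at the limit, a contradiction.

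In the second case, $g_2=s$ and $x_1=x_2+1$. The limits of $J_1$ and $J_l$ lie on the real axis. They are jets of the function $F$ with $F(0)=F'(0)=0$ whose second derivative is $\lambda=\ell/(1+s)$ to the left of $s/\lambda$ and $\ell$ to the right. Since $F'$ is $\ell$-Lipschitz and the two points are distinct, Lemma 7 and (5.1) again give a contradiction. □

**Theorem 11.** *Let $0<\mu\le\sigma<1$ and $\alpha L>\max\{1-\sigma,0.7\}$. There are a function $f\in C^\infty(\mathbb R^2)$, satisfying Assumption* (H) *and having bounded level sets, and an open disc with the following property. From every starting point in the disc, the CDY iterates are eventually periodic and $\inf_k\|g_k\|>0$.*

*Proof.* We proceed in three steps.

(i) *The cycle.* By (5.4), $|\zeta|=1$ on the curve $\tau^2=(1-r^2)/(r(2+r))$. As $r\downarrow0$ along this curve, $\tau\to\infty$ and $\zeta\to1$ with $\operatorname{Im}\zeta<0$. So the curve contains a point $p_*=(r_*,\tau_*)$ with $0<r_*<\sigma$, $\tau_*\ge20$ and $\zeta=e^{-2\pi i/N}$ for an integer $N\ge3$. Fix $\Theta\ge240$ with
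$$1+\Theta^2\ge4N(1+r_*)(1+\tau_*^2). \tag{5.7}$$

Take the sequence of Lemma 10, and let $p_k=(0,\Theta)$ for $k\ge k_0$. For a large $n>k_0$, replace $p_k$ by $p_*$ for all $k\ge n$. Keep $x_1,\dots,x_n$ and $g_1,\dots,g_{n-1}$, and mark the new quantities from index $n$ onwards with a tilde.

The new iterates run periodically through a regular $N$-gon with one vertex at $x_n$. Their gradients have the constant modulus
$$|\tilde g_n|=|g_{n-1}|\sqrt{\frac{1+\tau_*^2}{1+\Theta^2}}\le|g_{n-1}|.$$
Assign the value $\varphi_n$ to every vertex.

(ii) *Compatibility of the jets.* Two vertices are at least $|\tilde d_n|\ge20|\tilde g_n|$ apart. So their jets satisfy $W_\gamma>0$ by (5.2).

For $k_0\le k\le n$, the original sequence satisfies
$$x_k=(1+\Theta^2)g_k=(1+i/\Theta)^{n-k}x_n,\qquad\varphi_k=\frac{|x_k|^2}{2(1+\Theta^2)}.$$
In particular $|x_n|=\Theta\sqrt{1+\Theta^2}\,|g_{n-1}|$. By (5.7), the perimeter $N|\tilde d_n|$ of the polygon is at most $|x_n|/(4\Theta)$.

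For every $j\ge1$ we have $|(1+i/\Theta)^j-1|\ge1/(2\Theta)$. Indeed, if $j\le\Theta$, the argument of $(1+i/\Theta)^j$ lies in $[\arctan(1/\Theta),1]$. If $j>\Theta$, its modulus is at least $1+1/(2\Theta)$.

Let $k_0\le k<n$ and $R=|x_k-x_n|$. It follows that $R\ge|x_n|/(2\Theta)$ and $|x_k|\le3\Theta R$. Every vertex is therefore at least $R/2$ away from $x_k$, and
$$|\tilde g_n|\le|g_k|\le3R/\Theta,\qquad|\varphi_k-\varphi_n|\le3R^2/\Theta.$$
Since $\Theta\ge240$, (5.2) applies to $J_k$ and every vertex jet.

There remain the finitely many $k<k_0$. As $n\to\infty$, all vertex jets tend to $J_\infty$. By Lemma 10, these pairs also satisfy $W_\gamma>0$ once $n$ is large. Fix such an $n$.

(iii) *The function.* The jets $J_1,\dots,J_{n-1}$ and the vertex jets form a finite family with $W_\gamma>0$ for all distinct pairs. This remains true with some $\gamma'<\gamma$ in place of $\gamma$. Replace each jet $(x,g,\varphi)$ by all the jets $(x+e,g,\varphi+g^Te)$ with $|e|\le2\varrho$. For small $\varrho>0$, the enlarged family satisfies $W_{\gamma'}\ge0$.

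Lemma 7 gives a function that is bounded below, has $\gamma'$-Lipschitz gradient, and is affine on each of these discs. Convolve it with a smooth nonnegative radial kernel of integral one supported in $|e|\le\varrho$. Then add a smooth nonnegative function that vanishes on the discs, tends to infinity, and has Hessian norm at most $\gamma-\gamma'$. Call the result $f$.

Within distance $\varrho$ of each point of the orbit, $\nabla f$ equals the prescribed gradient. By Lemma 8, the method started at $x_1+e$ with $|e|<\varrho$ follows the constructed orbit translated by $e$. Its gradients take finitely many values, none of them zero. □

**Corollary.** *Let $0<\mu\le\sigma\le0.3$. The CDY method with constant steplength $\alpha$ terminates or satisfies $\liminf_k\|g_k\|=0$, for every function obeying Assumption* (H) *and every starting point, if and only if $\alpha L\le1-\sigma$.*

*Proof.* Sufficiency follows from Theorem 3, and necessity from Theorem 11. □

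The orbit in Theorem 11 uses only the second case of (1.2). Taking $\sigma=0.3$ therefore shows that the CD method and the method of [2] can also cycle from an open set of starting points whenever $\alpha L>0.7$.

## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. **274** (2018), 3003–3032.

[2] Y. H. Dai, *A nonmonotone conjugate gradient algorithm for unconstrained optimization*, J. Syst. Sci. Complex. **15** (2002), 139–145.

[3] Y. H. Dai, *Convergence of conjugate gradient methods with constant stepsizes*, Optim. Methods Softw. **26** (2011), 895–909.

[4] Y. H. Dai and Y. Yuan, *Convergence properties of the conjugate descent method*, Adv. in Math. (China) **25** (1996), 552–562.

[5] Y. H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. **10** (1999), 177–182.

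[6] Y. H. Dai and Y. Yuan, *An efficient hybrid conjugate gradient method for unconstrained optimization*, Ann. Oper. Res. **103** (2001), 33–47.

[7] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[8] R. Fletcher, *Practical Methods of Optimization*, John Wiley & Sons, 1987.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[10] E. Le Gruyer, *Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space*, Geom. Funct. Anal. **19** (2009), 1101–1118.

[11] J. Liu and X. Du, *Global convergence of an efficient hybrid conjugate gradient method for unconstrained optimization*, Bull. Korean Math. Soc. **50** (2013), 73–81.

[12] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Programming **12** (1977), 241–254.

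[13] J. Sun and J. Zhang, *Global convergence of conjugate gradient methods without line search*, Ann. Oper. Res. **103** (2001), 161–173.

[14] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geometry **8** (1973), 135–152.
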